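# The Perceptron Convergence Theorem for Two-Layer Linear Networks: A Sharp Step-Size Threshold and Undecidability Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, gradient descent (GD) with the logistic loss fits a linear model at every step size. Tyurin (2025b) showed that a second linear layer turns GD into a *quadratic perceptron algorithm*, and proved its convergence on one two-sample dataset. We study all separable datasets. For features in the unit ball with margin $\omega$, the quadratic perceptron started from a zero first layer obeys Novikoff's bound when the step size is at most $\omega/2$. This threshold is sharp up to an absolute constant. GD on a wide network converges from almost every starting point, of any norm, when the step size is at most $\omega/(d+4)$. Our main result concerns step sizes that do not depend on the margin. For every such step size, however small, there is a separable dataset on which full-batch GD simulates a universal computer. It finds a separator if the computation halts, and otherwise its loss tends to infinity exponentially fast. This holds on open sets of starting points, with or without noise, for every width and every kernel size. In particular, it is undecidable whether a two-layer linear network will fit a fixed linearly separable dataset.

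## 1 Introduction

Take a dataset $\{(b_i,y_i)\}_{i=1}^n$ with $b_i\in\mathbb R^d$, $\|b_i\|\le1$ and $y_i=\pm1$. Put $a_i:=y_ib_i$ and assume that the margin $\omega:=\max_{\|w\|=1}\min_i a_i^\top w$ is positive. We train the two-layer linear model
$$m_{\rm two}(b;C,v):=(Cb)^\top v,\qquad C\in\mathbb R^{k\times d},\ v\in\mathbb R^k,$$
by GD with a constant step size $\gamma$ on the loss
$$f(C,v):=\frac1n\sum_{i=1}^n\log\big(1+\exp(-v^\top Ca_i)\big).$$
A point is a *separator* if $v^\top Ca_i>0$ for all $i$. We ask whether GD reaches one.

### 1.1 Previous work: convergence of linear and quadratic perceptrons

For the linear model, the answer is yes at every step size (Wu et al., 2024). For large steps the method becomes a batch perceptron, which stops within $O(n/\omega^2)$ iterations (Novikoff, 1962; Tyurin, 2025a).

Tyurin (2025b) found the corresponding limit for $m_{\rm two}$ and for the convolutional model $m_{\rm cv}(b;c,v)=(c*b)^\top v$. When the starting point has a large norm, GD follows the Quadratic Perceptron Algorithm. The reduction allows step sizes up to a value $\gamma_{\max}$ that does not depend on the margin. For $m_{\rm two}$ it is $1/\max_i\|b_i\|\ge1$.

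On a two-sample dataset, that paper proves convergence at $\gamma=\Theta(\gamma_{\max})$ with a rate better than that of the linear model. It also identifies one obstruction to convergence, a subspace of starting points that noise allows the method to leave. This suggests a general perceptron convergence theorem at $\gamma=\Theta(\gamma_{\max})$. The paper leaves general datasets, general two-layer models and small norms open.

### 1.2 Contributions

♠ **A sharp step-size threshold.** Started from $C_0=0$, the quadratic perceptron on $m_{\rm two}$ stops within $2n/\omega^2$ iterations if $\gamma\le\omega/2$. It can run forever once $\gamma$ is a large constant multiple of $\omega$ (Theorems 3.1 and 3.2).

♣ **Convergence of GD at every norm.** If $k>d$ and $\gamma\le\omega/(d+4)$, then GD finds a separator from almost every starting point. The number of iterations depends only logarithmically on that point (Theorem 3.3).

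♦ **Divergence and undecidability at every step size.** For every $\gamma\in(0,1]$, GD on a suitable separable dataset simulates any given two-counter machine. It fits the data exactly when the machine halts (Theorem 4.1). Width one suffices, so it is enough to multiply the weights of logistic regression by one trainable scalar.

♥ **Every kernel size.** The negative results also hold for $m_{\rm cv}$, including kernel size two (Section 5).

## 2 From Gradient Descent to a Product of Matrices

Collect the parameters in $\Theta:=[C\ \ v]^\top\in\mathbb R^{(d+1)\times k}$ and write $\mu_{t,i}:=v_t^\top C_ta_i$. Both methods have the form
$$\Theta_{t+1}=B(g_t)\Theta_t,\qquad B(g):=\begin{bmatrix}I&g\\ g^\top&1\end{bmatrix},\qquad g_t:=\frac\gamma n\sum_{i=1}^n\pi_{t,i}a_i. \tag{1}$$
For GD, $\pi_{t,i}=1/(1+e^{\mu_{t,i}})$. For the Quadratic Perceptron Algorithm (QP), $\pi_{t,i}=\mathbf 1[\mu_{t,i}\le0]$. The versions *with noise* add to each step a matrix $\Xi_t$ of independent $\mathcal N(0,\sigma^2)$ entries.

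Every column $(x,u)$ of $\Theta$ moves by $x'=x+ug$ and $u'=u+g^\top x$. Hence
$$u'^2-\|x'\|^2=u^2-\|x\|^2+(g^\top x)^2-u^2\|g\|^2. \tag{2}$$
At width one, $x$ runs a perceptron whose step size is the trainable scalar $u$. Under QP, $|u|$ can increase only when $u$ reaches or crosses zero. Our negative results come from these crossings.

## 3 On the Largest Safe Step Size

The first two theorems concern the analogue of the classical zero initialization.

**Theorem 3.1 (Upper bound).** Let $C_0=0$, $v_0\ne0$ and $\gamma\le\omega/2$. Then QP finds a separator within $2n/\omega^2$ iterations.

**Theorem 3.2 (The threshold is sharp).** There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,1]$ there are four samples in the unit ball of $\mathbb R^3$, with margin $\omega\ge c\gamma$, on which QP started from $C_0=0$ never finds a separator. This holds for every width and every $v_0$.

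The next theorem covers GD itself and needs no assumption on the norm or the initial loss.

**Theorem 3.3 (Convergence at every norm).** Let $\Theta_0$ have rank $d+1$ and let $\gamma\le\omega/(d+4)$. Then GD and QP find a separator within
$$\frac{2nd}{\gamma\omega}\,\log\frac{\|\Theta_0\|_F^2+4\log(2n)/\gamma}{\sigma_{\min}(\Theta_0)^2}$$
iterations.

The proofs are in Appendix A.

## 4 Undecidability at Every Step Size

Theorem 3.3 fixes the dataset and then chooses the step size. We now reverse the order.

**Theorem 4.1 (Main theorem).** Fix $\gamma\in(0,1]$ and a two-counter machine. There are a linearly separable dataset in the unit ball of some $\mathbb R^d$, vectors $\zeta^{(0)},\zeta^{(1)},\ldots\in\mathbb R^{d+1}$ and a positive integer $K$ with the following property. Take any width $k\ge1$, any input $N\ge0$, any unit vector $o\in\mathbb R^k$, and any $\alpha$ and $\Theta_0$ with
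$$\alpha\ge K^{N+1},\qquad \big\|\Theta_0/\alpha-\zeta^{(N)}o^\top\big\|_F\le K^{-N-1}.$$
Then, for both GD and QP:

1. If the machine halts from the counter values $(N,0)$, the method finds a separator.
2. Otherwise no iterate is a separator, and $f(\Theta_t)\ge\alpha^2(1+1/K)^t/K$ for all $t$.

With noise, the same holds with probability at least $1-\rho$ if also $\alpha\ge K^{N+1}\sigma\sqrt k/\rho$. If $\gamma$ is rational, the data can be taken algebraic and the map $N\mapsto\zeta^{(N)}$ computable.

**Corollary 4.2.** For every rational $\gamma\in(0,1]$ there is one separable dataset such that, at every width, no algorithm decides from a rational $\Theta_0$ whether GD finds a separator. No computable function of $\Theta_0$ bounds the length of the successful runs. The same holds for QP.

*Proof.* Some two-counter machine has an undecidable halting problem on the inputs $(N,0)$ (Minsky, 1967, Chapter 14). From $N$ we can compute a rational $\Theta_0$ as in Theorem 4.1. The simulation spends at least one iteration per machine step, so a computable bound would also decide halting. ∎

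**Discussion.** The linear model fits this dataset at every step size. The two-layer model represents the same functions, yet its loss can diverge at an arbitrarily small fraction of $\gamma_{\max}$. The failure occupies open sets and survives noise. Thus the two-sample guarantee of Tyurin (2025b) cannot extend to all separable datasets.

### 4.1 Proof sketch of Theorem 4.1

We build an orbit of QP at width one from three parts.

(**A pump**): One coordinate $p$ of $x$ is huge, so small feature entries on it act as biases. Another coordinate bounces across a narrow gap between two samples, and each bounce increases $p$. A weak misclassified sample then drives $u$ through zero. For one step almost all predictions are wrong, and this restores $u$ to a value proportional to $p$. The cycle repeats at a scale larger by a factor $\Lambda>1$.

(**A finite control**): A second block of $x$ holds one of many nearly orthogonal codes. Each code has a sample that is misclassified only when that code is present. Its update writes the next code.

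(**Unbounded memory**): Three further coordinates store the counters in their exponents. A sample can change these *registers* only through $u$, which is shared with everything else. The registers become arbitrarily small, so any interference must cancel exactly. Each operation uses more free feature entries than there are interference terms. The interference is an odd function of those entries, and the Borsuk–Ulam theorem gives a nonzero choice that cancels it.

Finally, the pump makes all margins grow exponentially in absolute value. The differences between GD and QP are therefore summable, and GD follows the orbit forever. The full proof is in Appendix B.

## 5 Extending to Convolutional Models and Random Starting Points

**Convolutional models.** Given $b\in\mathbb R^d$, define $\tilde b\in\mathbb R^{kd}$ by inserting $k-1$ zeros after each entry. For a kernel $c\in\mathbb R^k$,
$$(c*\tilde b)^\top\tilde v=\sum_{j=1}^k\sum_{l=1}^d c_j\,\tilde v_{k(l-1)+j}\,b_l=m_{\rm two}(b;C,c),\qquad C_{jl}:=\tilde v_{k(l-1)+j}.$$
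This only relabels the parameters, and it preserves norms and margins. Theorems 3.2 and 4.1 and Corollary 4.2 therefore hold for $m_{\rm cv}$ with every kernel size.

**Random starting points.** If the data are chosen after the starting point, divergence needs no special initialization. Apply Theorem 4.1 to a machine that never halts, and write $\zeta^{(0)}=(x,u)$. Let $C_0$ have $d'\ge d+k$ columns, and suppose that
$$v_0=C_0z,\qquad z\perp\ker C_0,\qquad \|z\|\le|u|/\|x\|,\qquad \|v_0\|\ge K|u|.$$
For independent centered Gaussian weights and fixed $k$, this holds with probability tending to one as $d'$ and the common variance grow.

Choose an isometry $\mathcal J:\mathbb R^d\to\mathbb R^{d'}$ that maps $x^\perp$ into $\ker C_0$ and maps $x/\|x\|$ into $(\|x\|/u)z+\ker C_0$. Then $C_0\mathcal J=v_0x^\top/u$, so the loss diverges on the dataset $\{\mathcal Ja_i\}$.

## 6 Related Work

**Logistic loss with large steps.** For linear models on separable data, recent work sharpens the convergence rates at large step sizes (Wu et al., 2024; Crawshaw and Liu, 2026; Musat and Boumal, 2026). Cycles occur on non-separable data (Meng et al., 2024).

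**Two-layer models.** The perceptron-type guarantees of Brutzkus et al. (2018) and Cai et al. (2024) keep the last layer fixed. Ji and Telgarsky (2019) train all layers of a linear network, using decreasing step sizes and a condition on the initial loss. Kapoor and Ge (2026) study a rank-one model on two samples and prove perpetual oscillation in the limit of zero margin. Our pump resembles the repeated loss spikes that Thilak et al. (2022) observed with adaptive optimizers.

**Computation by training.** Piecewise linear maps can simulate Turing machines by storing the tape in real coordinates (Moore, 1990; Koiran et al., 1994), and our registers follow this idea. Chatziafratis et al. (2019) encode polynomial-space computations in online GD with a chosen order of samples. Abbe and Sandon (2018) and Welper (2020) design networks or losses whose training runs a given algorithm. Welper also represents machine states by the vertices of a simplex. Our nearly orthogonal codes are a compressed form of that device, in the spirit of the acute sets of Erdős and Füredi (1983). In our setting the model and the loss are standard, the gradient is full-batch, and the data are separable.

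## 7 Conclusion

The perceptron convergence theorem survives a second trained layer when the step size scales with the margin. For step sizes that ignore the margin, convergence is undecidable.

Several questions remain. The datasets of Theorem 4.1 are large and adversarial, and its starting points have large norms. Theorem 3.2 concerns QP, so the exact threshold for GD is open. Our positive results do not cover $m_{\rm cv}$ on general data or deeper models.

## A Proofs for Section 3

Let $w_*$ be a unit vector attaining the margin, and put $G_t:=\frac1n\sum_i\pi_{t,i}\le1$. Then
$$\|g_t\|\le\gamma G_t,\qquad g_t^\top w_*\ge\gamma\omega G_t.$$
If $C_0=0$, all columns of $\Theta_t$ are fixed multiples of one vector. Since QP is scale invariant, for $v_0\ne0$ we may then assume $k=1$, $x_0=0$ and $u_0=1$. If $v_0=0$ as well, nothing moves.

### A.1 Proof of Theorem 3.1

Suppose $u_s>0$ for all $s<t$. Then $g_s^\top x_s\le0$, so $u_s\le1$. With $Y:=\gamma\sum_{s<t}G_su_s$,
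$$\omega^2Y^2\le\|x_t\|^2\le\sum_{s<t}u_s^2\|g_s\|^2\le\gamma Y.$$
Hence $Y\le\gamma/\omega^2$ and $\|x_t\|\le1/2$. By (2), $u_t^2\ge1-\gamma Y\ge3/4$. Also $u_t\ge-\gamma\|x_{t-1}\|\ge-1/4$. Thus $u_t>1/2$, and by induction this holds for all $t$.

If none of the first $t$ iterates is a separator, then $G_s\ge1/n$ for $s<t$. So $\gamma t/(2n)\le Y\le\gamma/\omega^2$. ∎

### A.2 Proof of Theorem 3.2

Let $\theta>0$ be a small absolute constant. Constants in $O(\cdot)$ are absolute and independent of $\theta$. Put $\epsilon:=\theta\gamma$ and $\kappa:=\theta^2\epsilon^2$. In coordinates $x=(p,q,y)$, define the four vectors $\hat a=\gamma a/4$ by
$$\hat a_\pm=(5\kappa,0,\pm\epsilon),\qquad \hat a_D=(-\kappa,\theta\kappa,-\theta\epsilon),\qquad \hat a_H=(0,100\kappa,0).$$
The direction $(\theta/2,1,0)$ shows that $\omega\ge\theta^5\gamma$.

Write $W:=5\kappa p/\epsilon$ and $D:=(|y|-W)_+$, so that $\hat a_\pm^\top x=\epsilon(W\pm y)$. We show that after the first step the orbit stays in the region $p>0$, $|q|\le20p$. There,
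$$\hat a_D^\top x=-\kappa p+O(\theta)(\kappa p+\epsilon D).$$
The region contains no separator. Indeed, classifying $\hat a_\pm$ correctly forces $u>0$ and $D=0$, and then $\hat a_D$ is misclassified.

Each step changes $y$ by at most $(1+\theta)\epsilon|u|$ and $W$ by at most $\theta\epsilon|u|$. If $D>0$, it moves $y$ by at least $(1-\theta)\epsilon|u|$ in the direction of zero.

**The first run.** After one step, $u=1$ and $x=(9\kappa,(100+\theta)\kappa,-\theta\epsilon)$. Let $t_1$ be the first time with $u\le0$. Before $t_1$ we have $q>0$, and each step lowers $u$ by
$$(1+O(\theta))(\kappa p+\epsilon D). \tag{3}$$

Consider first the initial stretch on which $u\ge15\theta p$, that is, $\theta\epsilon u\ge3W$. It starts with $|y|>W$. A step from $|y|\ge W$ raises $p$ by at least $4\kappa u$. A step from $|y|<W$ lowers $p$ by $\kappa u$ and ends with $|y|>W$. Pair each step of the second kind with the preceding step. With $Y$ the running sum of $u$, this gives
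$$9\kappa+\kappa Y\le p\le9\kappa+5\kappa Y,\qquad q\le101\kappa+\theta\kappa Y.$$
If the stretch never ends, we are done. When it ends, $Y\ge1/\theta$. Otherwise $p=O(\theta)$, so $u$ has fallen below $1/2$. Since $D\le2\epsilon$, by (3) this takes at least $1/(6\epsilon^2)$ steps, which forces $Y>1/\theta$. Thus $q/p=O(\theta)$ at the end of the stretch.

From then until $t_1$, the scalar $u=O(\theta)p$ falls by at least $\kappa p/2$ per step. Hence $\kappa\sum u=O(\theta^2)p$ over these steps. So $p$ changes by a factor $1+O(\theta^2)$, the time $t_1$ is finite, and still $0<q/p=O(\theta)$.

We claim that $D\le\theta W$ at time $t_1$. Suppose not. Let $s$ be the last earlier time at which $y$ was not strictly beyond the same endpoint of $[-W,W]$. Then $D_s,D_{s+1}\le2\epsilon u_s$. At each time $s<t<t_1$, the depth $D$ falls by at least $\epsilon u_t/2$ and $p$ rises. Moreover, $\kappa p_{t_1}<\epsilon D_{t_1}/\theta=O(\theta)u_s$. By (3), every step from time $s$ on lowers $u$ by $O(\theta)u_s$. So $u\ge u_s/2$ for ten more steps, which exhausts $D$, a contradiction.

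Applying (3) to the last step, and using $D_{t_1-1}\le D_{t_1}+2\epsilon u_{t_1-1}$, also gives $u_{t_1}\ge-1.3\kappa p_{t_1}$.

**The trap.** Put $\chi:=100q/p$ and $z:=u/(\kappa p)$. At time $t_1$,
$$p>0,\qquad -0.2\le\chi\le0.6,\qquad D\le\theta W,\qquad -1.3\le z\le11. \tag{4}$$
Under (4), one step changes $\chi$ and $\log p$ by $O(\kappa^2)$, and
$$z'=O(\theta)+\begin{cases}z-1-\max(-\chi,0),&z>0,\\ 9+\chi,&z=0,\\ z+10+\max(\chi,0),&z<0.\end{cases}$$
This preserves the bounds on $z$. The bound on $D$ is preserved too. If $D>0$, then $|y|-(1+\theta)W$ does not increase. If $D=0$, then $y$ and $W$ move by only $O(\epsilon^2)W$.

The orbit therefore consists of cycles. Each has at most twelve steps with $z>0$, the first with $z\ge8$, followed by one step with $z\le0$. A cycle lowers $p$ by at most $150\kappa^2p$. It remains to confine $\chi$.

- Suppose $\chi\in[0.4,0.6]$ during two cycles. Their final values of $z$ differ by $\chi+O(\theta)$ modulo $1$, so one of them is at most $-0.3$. At that step $\hat a_H$ lowers $q$ by at least $30\kappa^2p$. In total $\chi$ falls by at least $(3000-180-O(\theta))\kappa^2>0$.
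- Suppose $\chi\in[-0.2,-0.1]$ during a cycle. Then $\hat a_H$ raises $q$ by at least $800\kappa^2p$, and nothing lowers $q$. So $\chi$ rises.

Since $\chi$ starts near zero and moves by $O(\kappa^2)$ per cycle, it cannot cross either interval. Hence (4) holds forever. ∎

### A.3 Proof of Theorem 3.3

Suppose that $\Theta_0,\dots,\Theta_{T-1}$ are not separators, so $G_t\ge1/(2n)$. Put $\Gamma:=\sum_{t<T}G_t$ and $U:=B(g_{T-1})\cdots B(g_0)$. We bound $\|U^{-1}\|$ from both sides.

**Upper bound.** For GD, $\mu_{t,i}\le\log(1/\pi_{t,i})$. By Jensen's inequality, $\frac1n\sum_i\pi_{t,i}\mu_{t,i}\le G_t\log(2n)$. For QP the left side is nonpositive. In both cases,
$$\|\Theta_{t+1}\|_F^2\le(1+\gamma^2G_t)\|\Theta_t\|_F^2+4\gamma G_t\log(2n).$$
So $E_t:=\|\Theta_t\|_F^2+4\log(2n)/\gamma$ satisfies $E_T\le e^{\gamma^2\Gamma}E_0$. With $E:=E_0/\sigma_{\min}(\Theta_0)^2$, we get $\|U\|^2\le Ee^{\gamma^2\Gamma}$. Since $\det B(g_t)=1-\|g_t\|^2\ge e^{-2\gamma^2G_t}$,
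$$\|U^{-1}\|\le\frac{\|U\|^d}{\det U}\le E^{d/2}e^{(d+4)\gamma^2\Gamma/2}\le E^{d/2}e^{\gamma\omega\Gamma/2}.$$

**Lower bound.** Run the recursion $(x_{t+1},u_{t+1})=B(g_t)(x_t,u_t)$ backwards from $(x_T,u_T)=(-w_*,1)$. We claim that $u_t\ge\|x_t\|$ for all $t$. If this holds at time $t+1$, then
$$u_t=\frac{u_{t+1}-g_t^\top x_{t+1}}{1-\|g_t\|^2}>0.$$
Also, (2) gives $0\le u_{t+1}^2-\|x_{t+1}\|^2\le(1-\|g_t\|^2)(u_t^2-\|x_t\|^2)$. This proves the claim.

Now $p_t:=-w_*^\top x_t\le u_t$ satisfies $p_t\ge p_{t+1}+\gamma\omega G_tp_t$. Hence $u_0\ge\|x_0\|\ge p_0\ge e^{\gamma\omega\Gamma}$, and so $\|U^{-1}\|\ge e^{\gamma\omega\Gamma}$.

The two bounds give $\gamma\omega\Gamma\le d\log E$. Finally, $\Gamma\ge T/(2n)$. ∎

## B Proof of Theorem 4.1

Until Section B.7 we consider QP with $k=1$. We write
$$x=(p,q,y,\xi,r),\qquad p,q,y\in\mathbb R,\quad \xi\in\mathbb R^{2m},\quad r\in\mathbb R^3,$$
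and $e_p,e_q,e_y$ for the first three basis vectors. The *control space* $\mathcal C$ consists of the vectors $(x,u)$ with $r=0$. It has dimension $2m+4$.

The parameters are fixed in the following order: the pump, $T$, $m$, $\tau$, $\Lambda$, $\iota$, $\iota'$, $r_*$. Each choice may depend on all earlier ones.

It suffices to construct nonzero vectors $\hat a_1,\dots,\hat a_M$ with $\sum_j\|\hat a_j\|\le\gamma/2$, and to let $g_t$ be the sum of the misclassified ones. Indeed, put $n=2M$ and choose integers $n_j\ge n\|\hat a_j\|/\gamma$ with sum $n$. Then take $n_j$ copies of $n\hat a_j/(\gamma n_j)$ as the dataset.

### B.1 The pump

Put $\epsilon:=\gamma/20$ and $W:=\epsilon/2$, and fix an integer $Q>2/\epsilon^2$. Starting from $(y_0,u_0)=(-W,2)$, consider
$$y_{t+1}=y_t+\phi_tu_t,\qquad u_{t+1}=u_t+\phi_ty_t+\beta_t,$$
with four kinds of steps:

| Kind | Times | $\phi_t$ | $\beta_t$ |
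|---|---|---|---|
| left | even $t<2Q$ | $\epsilon$ | $\epsilon W-\kappa$ |
| right | odd $t<2Q$ | $-\epsilon'$ | $\epsilon'W-\kappa$ |
| idle | $2Q\le t<P-1$ | $0$ | $-\kappa$ |
| flip | $t=P-1$ | $0$ | $2-u_{P-1}$ |

**Lemma B.1.** There are $\epsilon'\in(\epsilon,1.1\epsilon)$, $\kappa\in(0,\epsilon^2)$ and $P>2Q+1$ such that $(y_P,u_P)=(y_0,u_0)$ and the following hold.

1. $y_t\in(-2W,-W)$ for even $0<t<2Q$, and $y_t\in(W,3W]$ for odd $t<2Q$. For $2Q\le t\le P$, $y_t=-W$.
2. $u_t\in(1,2]$ for $t\le2Q$, $u_t\in(0,2]$ for $t<P-1$, and $u_{P-1}\in(-\kappa,0)$.
3. $\sum_{t<P}\beta_tu_t>0$.
4. The $2\times2$ matrix $B(\phi_{P-1})\cdots B(\phi_0)$ has norm less than $1$.

*Proof.* Write $\epsilon'=(1+\mu)\epsilon$, $\kappa=\mu\chi$ and $l_j:=-W-y_{2j}$. Then $l_0=0$ and, for $j<Q$,
$$l_{j+1}=(1-\epsilon\epsilon')l_j+\mu(\epsilon u_{2j}-\epsilon'\chi).$$
Put $\varrho:=1-\epsilon^2$. At $\mu=0$ we have $l_j=0$, $u_{2j}=u_{2j+1}=1+\varrho^j$ and $y_{2j+1}=W(1+2\varrho^j)$.

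The quotient $l_j/\mu$ is a polynomial in $(\mu,\chi)$. At $\mu=0$ it equals
$$\epsilon\sum_{i<j}\varrho^{j-1-i}(1+\varrho^i-\chi).$$
Its root $\chi_j$ is the mean of the decreasing numbers $1+\varrho^i$, $i<j$, with weights $\varrho^{-i}$. So $\chi_j$ strictly decreases in $j$. The implicit function theorem gives a continuous $\chi(\mu)\to\chi_Q$ with $l_Q=0$. For small $\mu>0$ we then have $l_j>0$ for $0<j<Q$.

The ratio $u_{2Q}/\kappa$ is continuous in $\mu$ and tends to infinity as $\mu\downarrow0$. Take an arbitrarily small $\mu$ for which it is not an integer, and let $P-1$ be the first time with $u_t<0$. This gives periodicity and items 1 and 2.

As $\mu\downarrow0$, the sum in item 3 tends to $\epsilon W\sum_{t<2Q}u_t-u_{2Q}^2/2\ge Q\epsilon^2-2>0$. The matrices in item 4 are symmetric and commute. Their product has eigenvalues $((1\pm\epsilon)(1\mp\epsilon'))^Q\to\varrho^Q$. ∎

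Extend these sequences with period $P$. By item 4, the products $B(\phi_{t-1})\cdots B(\phi_{s+1})$ decay geometrically in $t-s$. Let $\psi(t,s)$ be the $uu$ entry of this product, so $\psi(s+1,s)=1$.

Given a sign $\varsigma$ and $\eta\in\mathbb R^J$, define *pulses* by $h_{iT}=\eta_i$ and $h_{iT+1}=\varsigma\eta_i$ for $0\le i<J$, with $h_t=0$ otherwise. By the geometric decay, we can fix a multiple $T$ of $2P$ so large that, for all $J$, $\varsigma$ and $\eta$,
$$\varsigma\sum_{s<t}\psi(t,s)h_sh_t\ge\tfrac34\|\eta\|^2. \tag{5}$$

### B.2 The program and its codes

A machine step tests whether one of the counters $N_1,N_2\ge0$ is zero. It then adds $\Delta_1,\Delta_2\in\{-1,0,1\}$ to the counters, keeping them nonnegative, and changes the state. For a number $\lambda>1$ fixed below, we encode the counters by a positive multiple of
$$(1,\lambda^{-2N_1},\lambda^{-2N_2}).$$

An *instruction* $I$ has a unit vector $e_I\in\mathbb R^3$ and an integer $j_I\ne0$. It applies to $r$ the map $R_I$ that multiplies the component along $e_I$ by $\lambda^{j_I}$. A *test* has two successors, selected by the sign of $e_I^\top r$. Other instructions have one successor. A machine step consists of five instructions:

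- a test with $j_I=1$ and $e_I\propto(-1,\lambda,0)$ or $(-1,0,\lambda)$, whose sign is positive exactly when the tested counter is zero;
- an instruction with the same vector and $j_I=-1$;
- three instructions along the coordinate axes, with exponents $5$, $5-2\Delta_1$ and $5-2\Delta_2$.

Together they produce $\lambda^5$ times the encoding of the new counters. The halting state is a special instruction HALT.

For a large integer $m$, put $J:=4m+9$, $H:=JT$ and $L:=2Pm^3$. Each instruction takes a *round* of $L$ iterations. Each arrow $I\to I'$ is a *track* with *sites* $0,\dots,L$, whose site $L$ is site $0$ of $I'$. The first and second tracks of a test correspond to the positive and negative signs. They share their sites up to a *fork time* $t_I\in\{0,T,\dots,(J-1)T\}$, which is determined in Section B.4. HALT has one track, which is cut short in Section B.5.

Split $\mathbb R^{2m}$ into orthogonal subspaces $E_0,E_1$ of dimension $m$. Put $A_t:=|u_{t-1}u_t|^{1/2}$ and $\vartheta:=A_{\min}^2/(10A_{\max}^2)$.

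**Lemma B.2.** For large $m$ and every choice of fork times, each site $t$ can be given a unit *code* $z_t\in E_{t\bmod2}$ so that the following hold.

1. Codes on first or only tracks do not depend on the fork times. On the sites $t_I,\dots,H$, the codes of a second track are the images of those of the first track under one orthogonal map $O$.
2. Codes of distinct sites have inner product at most $\vartheta$ in absolute value.
3. Put $\ell_t:=(A_{t+1}z_{t+1}-A_tz_t)/u_t$. Along any track other than that of HALT, let $V$ be the ordered product of the matrices $B(\phi_te_y+\tau\ell_t)$, $0\le t<L$, on the coordinates $(y,u,\xi)$. Then $\|V\|<1$ for all small $\tau>0$.

*Proof.* Draw independent uniform codes for first or only tracks, and for the sites $H<t<L$ of second tracks. For each test and each possible $t_I$, draw a uniform orthogonal map $O$ that preserves $E_0,E_1$ and fixes $z_{t_I}$. Use it to define the remaining codes as in item 1.

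Conditionally on the other choices, $Oz_t$ is $(z_t^\top z_{t_I})z_{t_I}$ plus a uniform vector on a sphere of dimension at least $m-2$. By concentration on spheres, each pair of codes violates item 2 with probability $e^{-\Omega(m)}$. There are polynomially many pairs.

For item 3, consider
$$\mathbf S:=\sum_{0\le s<t<L}\psi(t,s)\,\ell_t\ell_s^\top=\sum_{s,t=0}^Lc_{ts}\,z_tz_s^\top.$$
The coefficients $c_{ts}$ decay geometrically in $|t-s|$, uniformly in $m$. Also $c_{00}=c_{LL}=0$, and $c_{tt}=-\operatorname{sign}(u_{t-1}u_t)$ for $0<t<L$. This equals $-1$ except twice per period.

For independent codes it follows that $\mathbb E\mathbf S\preceq-\frac L{4m}I$. Terms with different unordered pairs $\{s,t\}$ are uncorrelated, so $\mathbb E\|\mathbf S-\mathbb E\mathbf S\|_F^2=O(m^3)$. Changing the codes at sites up to $H$ changes $\mathbf S$ by $O(m)$. Hence, with probability tending to one, $\xi^\top\mathbf S\xi\le-m^2\|\xi\|^2$ for all $\xi$, all tracks and all fork times.

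Expanding in $\tau$, with blocks $(y,u)$ and $\xi$, gives
$$V=\begin{bmatrix}V_0+O(\tau^2)&\tau F+O(\tau^3)\\ \tau F'+O(\tau^3)&I+\tau^2\mathbf S+O(\tau^4)\end{bmatrix}.$$
By the geometric decay, $\|V_0\|\le1/2$ and $\|F\|,\|F'\|\le K_0$, where $K_0$ does not depend on $m$. For $w=(y,u)$,
$$\|V(w,\xi)\|^2-\|(w,\xi)\|^2\le-\tfrac34\|w\|^2+3K_0\tau\|w\|\|\xi\|+(K_0^2-2m^2)\tau^2\|\xi\|^2+O(\tau^2)\big(\|w\|^2+\tau^2\|\xi\|^2\big).$$
The right side is negative definite when $m>2K_0$ and $\tau$ is small. ∎

### B.3 An exact reference orbit

Fix a small $\tau$. From now on, $o(1)$ and $O(\cdot)$ refer to the limit $\Lambda\downarrow1$. Put $\lambda:=\Lambda^{L/P}$ and $\delta:=(\Lambda-1)^2$. Let $\delta_t:=0$ at flip steps and $\delta_t:=\delta$ otherwise.

We modify the pump so that each period multiplies the state by exactly $\Lambda$. Define, on the first period:

- $\bar u_t:=u_t$, except that $\bar u_1:=u_1+(\Lambda-1)W/\epsilon'$ and $\bar u_P:=2\Lambda$.
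- $\bar y_0:=-W$ and $\bar y_{t+1}:=\bar y_t+\phi_t\bar u_t$. Then $\bar y_t=-\Lambda W$ for $2Q\le t\le P$.
- $\bar q_0:=\sum_{t<P}\delta_t\bar u_t/(\Lambda-1)$ and $\bar q_{t+1}:=\bar q_t+\delta_t\bar u_t$. Then $\bar q_P=\Lambda\bar q_0$ and $0<\bar q_t=O(\Lambda-1)$.
- $\bar\beta_t:=\bar u_{t+1}-\bar u_t-\phi_t\bar y_t-\delta_t\bar q_t+\tau^2A_t^2/\bar u_t$. This equals $\beta_t+\tau^2A_t^2/u_t+o(1)$.
- $\bar p_0:=X$ and $\bar p_{t+1}:=\bar p_t+\bar\beta_t\bar u_t/\bar p_t$.

For large $X$ we have $\bar p_P/X=1+X^{-2}\sum_t\bar\beta_t\bar u_t+O(X^{-4})$. By Lemma B.1(3) and the intermediate value theorem, we can choose $X$ with $\bar p_P=\Lambda X$ and $X^{-2}\asymp\Lambda-1$.

Extend all barred sequences by multiplying them by $\Lambda$ each period, and put $\bar A_t:=\tau A_t\Lambda^{\lfloor t/P\rfloor}$.

Take a track of an instruction $I$ and small pulses $h$. Define
$$\bar r_t:=\sum_{s<t}h_s\bar u_s,\qquad \bar\xi_t:=(\bar A_t^2+h_t\bar u_t\bar r_t)^{1/2}z_t,$$
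$$\bar x_t:=(\bar p_t,\ \bar q_t,\ \bar y_t,\ \bar\xi_t,\ \bar r_te_I),\qquad \bar g_t:=\Big(\frac{\bar\beta_t}{\bar p_t},\ \delta_t,\ \phi_t,\ \frac{\bar\xi_{t+1}-\bar\xi_t}{\bar u_t},\ h_te_I\Big).$$
Consecutive codes are orthogonal, so the last two blocks contribute exactly $-\bar A_t^2/\bar u_t$ to $\bar g_t^\top\bar x_t$. By the definition of $\bar\beta_t$,
$$(\bar x_{t+1},\bar u_{t+1})=B(\bar g_t)(\bar x_t,\bar u_t). \tag{6}$$
The starting vector $\zeta_I:=(\bar x_0,\bar u_0)$ lies in $\mathcal C$ and does not depend on $h$. On the track of HALT we take $h=0$.

### B.4 Exact operations on the registers

We use the Borsuk–Ulam theorem in the following form (Deimling, 1985, §4). If $\Omega\subset\mathbb R^J$ is a bounded, open, symmetric neighborhood of zero, then every continuous odd map $\partial\Omega\to\mathbb R^{J-1}$ has a zero.

Let $\mathcal C_0$ be the hyperplane $p=0$ in $\mathcal C$. Let $\Pi_I$ project $\mathcal C$ onto $\mathcal C_0$ along $\zeta_I$.

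**Lemma B.3.** For $\Lambda$ close to $1$, there are fork times and pulses $h=o(1)$ such that the product $U=B(\bar g_{L-1})\cdots B(\bar g_0)$ along every track $I\to I'$ satisfies
$$U=U_{\mathcal C}\oplus R_I,\qquad U_{\mathcal C}\zeta_I=\lambda\zeta_{I'},\qquad \big\|\Pi_{I'}U_{\mathcal C}|_{\mathcal C_0}\big\|<\lambda. \tag{7}$$
For a test, $h_t=0$ for $t<t_I$. The pulse $h_{t_I}$ is negative on the first track and positive on the second.

*Proof.* Consider the first or only track of $I$. Use the pulses defined by $\eta\in\mathbb R^J$ and $\varsigma=\operatorname{sign}j_I$. The product of the first $H$ matrices fixes the register directions orthogonal to $e_I$, and it acts on $\mathcal C\oplus\mathbb Re_I$.

Replacing $\eta$ by $-\eta$ conjugates this product by the reflection of $e_I$. So its two off-diagonal blocks form a continuous odd function of $\eta$ with values in $\mathbb R^{4m+8}=\mathbb R^{J-1}$. Its diagonal entry at $e_I$ is an even function,
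$$\Phi(\eta)=1+\sum_{s<t}\tilde\psi(t,s)h_sh_t+O(\|\eta\|^4).$$
Here $\tilde\psi(t,s)$ is the $uu$ entry of the product of the steps strictly between $s$ and $t$, with their register entries removed. It is as close to $\psi(t,s)$ as we wish once $\tau$, and then $\eta$ and $\Lambda-1$, are small. By (5), there is $\eta_*>0$, independent of $\Lambda$, such that
$$\varsigma(\Phi(\eta)-1)\ge\tfrac12\|\eta\|^2\qquad\text{for }\|\eta\|\le\eta_*.$$

Let $\Omega:=\{\eta:\|\eta\|<\eta_*,\ \varsigma(\Phi(\eta)-1)<|\lambda^{j_I}-1|\}$. Its closure lies in a ball of radius $o(1)$, so $\Phi=\lambda^{j_I}$ on $\partial\Omega$. The Borsuk–Ulam theorem gives $\eta\in\partial\Omega$ for which both off-diagonal blocks vanish. Later steps do not touch the registers, which proves the first identity in (7). In particular $\bar r_H=0$, and (6) gives the second identity.

For a test, let $t_I$ be the first time with $h_t\ne0$. Replacing $\eta$ by $-\eta$ if necessary, assume $h_{t_I}<0$. Give the second track the pulses $-h$.

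The steps before $t_I$ are invertible and do not touch the registers. Hence the product over $t_I\le t<H$ on the first track is itself block diagonal. By Lemma B.2(1), the corresponding product on the second track is its conjugate by the map that applies $O$ to $\xi$ and reflects $e_I$. It is therefore block diagonal with the same multiplier. Both identities follow for the second track.

It remains to prove the inequality. The $p$ entries of the $\bar g_t$ are $O(1/X)$, so the image of a unit vector in $\mathcal C_0$ has $p=O(1/X)$. The projection subtracts $O(X^{-2})\zeta_{I'}$ from this image. That changes $(y,u,\xi)$ by $o(1)$ and $q$ by $O(\delta)$. The $q$ entries of the $\bar g_t$ are also $O(\delta)$. In the coordinates $(q;y,u,\xi)$, therefore,
$$\Pi_{I'}U_{\mathcal C}|_{\mathcal C_0}=\operatorname{diag}(1,\ V+o(1))+O(\delta).$$
By Lemma B.2(3), its norm is at most $1+O((\Lambda-1)^2)<\lambda$. ∎

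### B.5 The dataset

We now choose samples that make QP take the steps $\bar g_t$. Call $\hat a^\top\bar x_t$ the *score* of $\hat a$ at a site. Put $\nu:=\tau^2A_{\min}^2/100$, which is less than $\kappa/2$ for small $\tau$. Put $\beta_*:=\beta_{P-1}-\nu$. The numbers $\iota,\iota'>0$ below satisfy $\iota X=o(1)$ and $\iota'=o(1)$.

**Walls and drain.** Let
$$\hat a_L:=\epsilon e_y+\Big(\frac{\epsilon W}X-\iota\Big)e_p,\qquad \hat a_R:=-\epsilon'e_y+\frac{\epsilon'W}Xe_p,\qquad \hat a_D:=-\frac{\kappa-\nu}Xe_p+\delta e_q.$$
Throughout a round, $\bar p_t/X=1+o(1)$. So the score of $\hat a_D$ is always negative. By Lemma B.1(1), the score of $\hat a_R$ is negative at right steps and positive elsewhere.

The score of $\hat a_L$ is negative at left steps and positive elsewhere. For $0<t<2Q$ this again follows from Lemma B.1(1). At $t=0$ the score is $-\iota X$. For $2Q\le t<P$ we have $\bar\beta_t\bar u_t<0$, because $\tau$ is small. Hence $\bar p_t>\bar p_P=\Lambda X$, while $\bar y_t=-\Lambda W$. The score is then positive for small $\iota$. Later periods follow by scaling.

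**Site samples.** At left, right, idle and flip steps, respectively, let $g_t^0$ be
$$\hat a_L+\hat a_D,\qquad \hat a_R+\hat a_D,\qquad \hat a_D,\qquad (\beta_*/X)e_p.$$
For each step of each track, include the sample $\operatorname{sign}(\bar u_t)(\bar g_t-g^0_t)$. A step shared by two tracks is counted once. At a site with time $t'$ and code $z'$, this sample has score
$$\frac{\tau^2}{|u_t|}\Big[A_t^2+A_{t'}(A_{t+1}z_{t+1}-A_tz_t)^\top z'\Big]-\nu+o(1).$$
At its own site the score is $-\nu+o(1)$. At every other site the bracket is at least $0.8A_{\min}^2$, so the score is positive.

**Forks.** At a fork $t=t_I$, the preceding rule gives two vectors $\hat a^1,\hat a^2$. By (6), they have the same score at that site. Let $\hat a^0$ be $-\bar\xi_t/(2\bar u_t)$ plus the multiple of $e_p$ that gives it this score too. Replace $\hat a^1,\hat a^2$ by the three samples
$$\hat a^0,\qquad \hat a^1-\hat a^0,\qquad \hat a^2-\hat a^0.$$
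At every other site their scores are at least $\tau^2A_{\min}^2/10-\nu+o(1)>0$, by the same computation.

At the fork the last two scores are exactly zero. If a register content $r$ is added to $\bar x_t$, they become $h_te_I^\top r$ and $-h_te_I^\top r$, where $h_t<0$. So $e_I^\top r>0$ selects the first track, and $e_I^\top r<0$ selects the second.

**Stopper.** Let $t_*\in[0,P)$ minimize $\bar y_t/\bar p_t$. By Lemma B.1(1), $t_*$ is even and $0<t_*<2Q$. End the track of HALT at site $t_*$, and call its last code $z_*$. In the step from that site, take the next code to be zero. Put $\epsilon_*:=-\bar y_{t_*+2}/\bar u_{t_*}\in(0,\epsilon)$ and include
$$\hat a_S:=\epsilon_*\Big(e_y-\frac{\bar y_{t_*}}{\bar p_{t_*}}e_p\Big)+\iota'\Big(\frac{\tau A_{t_*}}{2X}e_p-z_*\Big).$$
The first term has a nonnegative score everywhere and score zero at the last site of HALT. The second term has a negative score at that site and a positive score at all others. So the score of $\hat a_S$ is negative only at that site.

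**Kick.** Finally, define $\hat a_K$ so that all samples other than $\hat a_D$ sum to $(\beta_*/X)e_p$. Here $\beta_*\in(1.9,2.1)$. The walls and the stopper have scores at most $4\epsilon^2$ in absolute value. The scores of the remaining samples have an arbitrarily small total when $\tau$ is small. So $\hat a_K$ has a positive score at every site. The same estimate shows that its $p$ entry is positive.

**Verification.** For small $\tau$ and $\Lambda-1$, the norms of all samples sum to at most $10\epsilon=\gamma/2$. Every sample except $\hat a_D$ has a positive $p$ entry and a zero $q$ entry, while $\hat a_D$ has a positive $q$ entry. Therefore $e_p$ plus a large multiple of $e_q$ separates the dataset.

Consider any site except the last one of HALT, with a track selected as above if the site is a fork.

- If $\bar u_t>0$, the misclassified samples are those with negative score. They sum to $g_t^0+(\bar g_t-g_t^0)=\bar g_t$.
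- If $\bar u_t<0$, they are all samples except $\hat a_D$ and the sample of that site. They sum to $(\beta_*/X)e_p+(\bar g_t-g_t^0)=\bar g_t$.

### B.6 After the machine halts

**Lemma B.4.** Let $\iota'$ be small. After an arbitrarily small perturbation of $\hat a_S$, and the corresponding change of $\hat a_K$, QP started at the last site of HALT reaches a separator with no zero margin on the way.

*Proof.* First set $\iota'=0$, while still counting $\hat a_S$ as misclassified in the first step. That step gives
$$\xi=0,\qquad u=\bar u_{t_*+1},\qquad y=\bar y_{t_*+1}+\epsilon_*\bar u_{t_*}.$$
The second step uses only $\hat a_R$ and $\hat a_D$, and gives $y=\bar y_{t_*+2}+\epsilon_*\bar u_{t_*}=0$. Now $y$, $\xi$ and $r$ vanish, $p=(1+o(1))X$, $q=q_*>0$ and $0<u\le3p/X$.

While $p>0$, every sample except $\hat a_D$ has a positive score. If $u>0$ and the score of $\hat a_D$ is positive, we have a separator. If $u>0$ and that score is negative, the step is $B(\hat a_D)$. With $D:=-\hat a_D^\top x/\|\hat a_D\|$, this step acts by
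$$D'=D-\|\hat a_D\|u,\qquad u'=u-\|\hat a_D\|D.$$
Assume for now that $u=0$, $D=0$ and $D=u$ never occur. The step multiplies $D\pm u$ by $1\mp\|\hat a_D\|$, so every run of such steps is finite. If $D<u$, the run ends at a separator. If $D>u$, it ends with $u<0$ and $D>0$. In either case $x$ moves by at most twice the initial value of $u$, so $p$ changes by a factor $1-O(1/X)$.

If the run ends with $u<0$, then $u\ge-2\kappa p/X$. The next step is $B((\beta_*/X)e_p)$, and it restores $p/X\le u\le3p/X$. None of these steps increases $p$ or decreases $q$. Each new run lowers $p$ by at least $\kappa p/(2X^2)$. On the other hand, $D>0$ forces $p>\delta q_*X/\kappa$. So a separator is reached after finitely many runs, and $p\ge\delta q_*X/(2\kappa)$ throughout.

The last bound is uniform over nearby starting values of $(p,q,u)$, and $q$ stays bounded. The steps leave $y$ and $\xi$ unchanged. Hence the argument also applies for small $\iota'>0$ and small perturbations of $\hat a_S$.

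Fix such an $\iota'$. All steps are invertible linear maps, so the excluded equalities confine the starting value of $(p,q,u)$ to countably many hyperplanes. Now vary the entries of $\hat a_S$ along $e_p,e_q,e_y,z_*$. Since $\bar u_{t_*}\ne0$ and $z_*^\top\bar\xi_{t_*}\ne0$, the value of $(p,q,y,u)$ after the first step ranges over an open set. So does its value after the second step. An arbitrarily small perturbation therefore avoids all the hyperplanes. ∎

This perturbation preserves separability and all strict signs in Section B.5. It does not change the steps $\bar g_t$ or the samples at the forks.

### B.7 From the reference orbit to gradient descent

**The ideal orbit.** Let $I_0$ be the first instruction. For a small $r_*>0$, let $\zeta^{(N)}$ be $\zeta_{I_0}$ with register content $r_*(1,\lambda^{-2N},1)$. Let $\zeta_t^*=(x^*_t,u^*_t)$ be the orbit of QP from this point, with steps $g_t^*$, stopped at the first separator. Constants below do not depend on $N$, $t$ or $k$.

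By induction on $i$, round $i$ starts at $\lambda^i(\zeta_I+r)$, where $I$ is the current instruction and $\lambda^ir$ is the register content prescribed by the program. Indeed, the counters are nonnegative, so $\|r\|$ is at most a constant times $r_*$. For small $r_*$, all strict signs of Sections B.5 and B.6 persist. At a fork, $|e_I^\top r|$ is at least a constant times $r_*$, and its sign selects the correct track. Then (7) gives the induction step.

If the machine halts, Lemma B.4 yields a separator. Otherwise every iterate misclassifies $\hat a_D$ or $\hat a_K$. With $S_t:=\lambda^{t/L}$, there is a constant $K_1$ such that, in both cases,
$$\|\zeta^*_t\|\le K_1S_t,\qquad |u_t^*\,a_i^\top x_t^*|\ge S_t^2/K_1\quad\text{for all }i. \tag{8}$$

**Propagation of errors.** Products of the matrices $U_{\mathcal C}/\lambda$ along the program are uniformly bounded. To see this, write a vector as $c\zeta_I+w$ with $w\in\mathcal C_0$. By (7), each round shrinks $w$ by a fixed factor and changes $c$ by at most a constant times $\|w\|$.

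Relative to $S_t$, a register can grow by at most a constant times $\lambda^{2N'}$, where $N'$ is the larger current counter. At time $s$ we have $N'\le N+1+s/(5L)$. The phase after halting has bounded length. Hence
$$\|B(g^*_{t-1})\cdots B(g^*_s)\|\le K_2\lambda^{2N}S_tS_s^{-3/5}. \tag{9}$$

**The actual orbit.** Put $Z_t:=\Theta_t/\alpha-\zeta_t^*o^\top$. By (8), there is a constant $K_3$ with the following property. If $\|Z_t\|_F\le S_t/K_3$, then every $\mu_{t,i}$ has its ideal sign and
$$|\mu_{t,i}|\ge\alpha^2S_t^2/(2K_1). \tag{10}$$
In that case $g_t=g_t^*$ for QP. For GD,
$$\|g_t-g_t^*\|\le\max_ie^{-|\mu_{t,i}|}\le2K_1/(\alpha^2S_t^2).$$
Moreover,
$$Z_{t+1}=B(g_t^*)Z_t+\big(B(g_t)-B(g^*_t)\big)\Theta_t/\alpha+\Xi_t/\alpha,$$
where $\Xi_t=0$ without noise. If the bound on $Z$ holds at all times before $t$, then (9) gives
$$\frac{\|Z_t\|_F}{S_t}\le K_4\lambda^{2N}\Big(\|Z_0\|_F+\frac1{\alpha^2}+\frac1\alpha\sum_{s\ge0}S_s^{-3/5}\|\Xi_s\|_F\Big).$$
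By Markov's inequality, the series is at most $K_5\sigma\sqrt k/\rho$ with probability at least $1-\rho$. For large $K$, the hypotheses of the theorem make the right side at most $1/K_3$.

By induction, the method has the ideal predictions at all times. This proves item 1 and the first part of item 2. The bound on the loss follows from (10), applied to a misclassified sample.

**Algebraic data.** Fix the dimension, the multiplicities, and the list of misclassified samples at every site and at every step of Lemma B.4. The argument above uses only finitely many conditions on the data, the vectors $\zeta_I$ and $e_I$, and the numbers $\lambda$ and $r_*$. They are separability, the norm bounds, the definitions of the $e_I$, the relations (7), the strict signs and the identities at the forks.

For rational $\gamma$, these conditions define a nonempty semialgebraic set over $\mathbb Q$. By the Tarski–Seidenberg theorem, it contains a point with real algebraic coordinates. For that point, $N\mapsto\zeta^{(N)}$ is computable. ∎
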